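# On the Spectral Biases a Data Manifold Can Induce

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape of the data manifold changes how quickly a ReLU network learns each frequency. We ask which changes are possible. For wide networks trained on data in the plane, we prove two laws: at most $O(t^{2/3})$ frequencies are learned by time $t$, and the sum of two frequencies is learned hardly later than the slower of the two. We then show that there is no third law. Every assignment of times to frequencies that obeys these two is realized by some curve, up to a lower-order factor. An analogous classification holds in every dimension for the Lipschitz constant that a finite network needs, however it is trained. Finally, on the flower with $L$ petals studied by Rahaman et al., frequency $l$ takes time of order $l^2/L+\min(l,L)^3$. Petals therefore help up to $L\approx\sqrt l$ and hurt afterwards.

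## 1 Introduction

Networks trained by gradient descent tend to fit low frequencies before high ones. Rahaman et al. (2019), who named this the *spectral bias*, also found that it depends on the geometry of the data. They placed the same signal on flower-shaped curves in the plane, and its high frequencies were fitted sooner as petals were added. Later work has computed the bias for particular geometries, such as spheres and Fourier feature encodings.

We ask the inverse question. Suppose that a timetable assigns to each frequency the time at which it is to be learned. *Is there a data manifold on which the network keeps to it?* This includes asking how far a manifold can weaken the bias, and whether it can reverse it. The answer turns out to depend on the additive structure of the frequencies.

### Contributions

1. We isolate a counting law and a triangle law that hold on every manifold. For training times, the triangle law holds in the plane and fails from dimension three on (Section 2).
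2. We prove that every timetable obeying the two laws is realized. This classifies the profiles of training times in the plane, and of Lipschitz constants in all dimensions (Section 3).
3. We determine the training times on the flowers, and show that a flower with the right number of petals is an optimal manifold (Section 4).

## 2 Two Laws of Learning on a Manifold

### 2.1 Preliminaries

Let $d\ge2$, $1\le m\le d$ and $\Omega=[-2,2]^d$. An *embedding* is a continuous injective map $\gamma:[0,1]^m\to\Omega$. The latent cube carries Lebesgue measure, and $\|\cdot\|$ is its $L^2$ norm. Write $e(x)=e^{2\pi ix}$, and $e_l(z)=e(l\cdot z)$ for $l\in\mathbb Z^m$. Complex functions are treated as pairs of real ones. The *error* of $f$ on frequency $l$ is $\|f\circ\gamma-e_l\|$. For $0<\epsilon<1$ we measure the difficulty of $l$ in two ways.

**Lipschitz cost.** Let $\Lambda_\epsilon(l)$ be the infimum of the Lipschitz constants on $\Omega$ of ReLU networks, of any finite width and depth, with error at most $\epsilon$. Rahaman et al. explain the bias through the gradual growth of the Lipschitz constant. Whatever the training algorithm, $\Lambda_\epsilon(l)$ is a lower bound for the product of the spectral norms of the layers.

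**Training time.** An infinitely wide network, started from zero output and trained by gradient flow on the population square loss, has residual $e^{-tA}e_l$ at time $t$ (Jacot et al., 2018). Here $A$ is the integral operator with kernel $\Theta(\gamma(z),\gamma(z'))$, and $\Theta$ is the neural tangent kernel. Put
$$T_\epsilon(l)=\inf\{t:\|e^{-tA}e_l\|\le\epsilon\}.$$
For the random-phase targets $\sum_i A_i\sin(2\pi k_iz+\varphi_i)$ of Rahaman et al., the expected loss is exactly $\frac12\sum_iA_i^2\|e^{-tA}e_{k_i}\|^2$.

We use one property of $\Theta$: its reproducing kernel Hilbert space is the Sobolev space
$$\mathcal H=H^{(d+1)/2}(\Omega),$$
with an equivalent norm. This holds for ReLU networks with first-layer biases and any fixed number, at least two, of hidden layers. On the sphere $S^d$ it is due to Bietti and Bach (2021) and Chen and Xu (2021). The kernel on $\Omega$ differs from the spherical one by a smooth change of coordinates, a smooth positive weight and an additive constant (Li et al., 2024).

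### 2.2 Counting and Adding Frequencies

The next three lemmas hold for all measurable $\gamma$, including closed curves, with constants independent of $\gamma$. Proofs are in Appendix A.

**Lemma 1.** *The function learned at time $t$ from the target $e_l$ satisfies $\|f_t\|_{\mathcal H}^2\le t$. Conversely, if $f$ has error at most $\epsilon/2$, then $T_\epsilon(l)\le\|f\|^2_{\mathcal H}/\epsilon^2$.*

**Lemma 2 (counting law).** *For $t\ge1$,*
$$\#\{l:\Lambda_\epsilon(l)\le t\}\le C_\epsilon t^d,\qquad \#\{l:T_\epsilon(l)\le t\}\le C_\epsilon t^{d/(d+1)}.$$
*On a curve of length at most $L$, the second count is also at most $C_\epsilon(1+\sqrt{Lt})$.*

**Lemma 3 (triangle law).** *For every $\epsilon$ there are $\delta>0$ and $C$ such that*
$$\Lambda_\epsilon(l+l')\le C\max\{\Lambda_\delta(l),\Lambda_\delta(l')\}.$$
*If $d=2$, then also $T_\epsilon(l+l')\le Ct\log^2t$, where $t=2+\max\{T_\delta(l),T_\delta(l')\}$.*

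The restriction to the plane is necessary.

**Proposition 1.** *Let $d\ge3$. For every $\delta\in(0,1)$ and integer $k\ge1$, there are a smooth closed curve and frequencies $l,l'$ with $T_\delta(l),T_\delta(l')\le C_\delta k^3$ and $T_{1/10}(l+l')\ge ck^4$.*

**Discussion.** No plane curve reverses the spectral bias. Take any window of $2K$ consecutive frequencies, however high, and suppose that more than three quarters of them are learned to accuracy $\delta$ by time $t\ge2$. Every $l$ with $|l|\le K$ is a difference of two of these. Since $T_\delta$ is even, Lemma 3 shows that $l$ is learned to accuracy $\epsilon$ by time $O(t\log^2t)$.

## 3 There Is No Third Law

For nonnegative functions $X,Y$, write $X\preceq Y$ if there is a constant $a$ with
$$X\le \bar Y\exp\big((\log\log\bar Y)^a\big),\qquad \bar Y=Y+20.$$
Write $X\approx Y$ if $X\preceq Y\preceq X$. The neglected factor is smaller than every power of $Y$ as $Y\to\infty$.

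**Definition.** An even function $\tau:\mathbb Z^m\to[0,\infty)$ is *$\alpha$-admissible* if
$$\tau(l+l')\preceq\max\{\tau(l),\tau(l')\}\qquad\text{and}\qquad\#\{l:\tau(l)\le t\}\preceq t^\alpha .$$
An embedding has *time profile* $\tau$ if $T_\epsilon\approx\tau$ for every $\epsilon\in(0,1)$. It has *Lipschitz profile* $\tau$ if $\Lambda_\epsilon\approx\tau$ for every $\epsilon\in(0,1)$.

Since $\epsilon$ may be close to either end of $(0,1)$, a time profile says that frequency $l$ is almost untouched until about $\tau(l)$, and almost fully fitted soon after.

**Theorem 1.** *Let $\tau:\mathbb Z^m\to[0,\infty)$ be even.*

1. *For $d=2$, $\tau$ is the time profile of an embedding if and only if it is $\frac23$-admissible.*
2. *For every $d$, $\tau$ is the Lipschitz profile of an embedding if and only if it is $d$-admissible.*
3. *For every $d$, each $\frac d{d+1}$-admissible $\tau$ is the time profile of an embedding.*

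*If both admissibility conditions hold up to constant factors, the embedding realizes $\tau$ up to a power of $\log\tau$.*

Necessity in parts 1 and 2 follows from Lemmas 2 and 3. The embeddings are built in Appendix B.

The construction uses the triangle law to find nested partitions of the latent space. Each partition resolves the frequencies that are due and is nearly orthogonal to those due later. The cells are then placed in nested cubes. Frequencies may fall due in bursts, faster than a network can resolve new cubes. We handle a burst by storing its information in advance, mixed at random so that no frequency can yet be read from it. The counting law guarantees room for this.

**Corollary 1 (the fastest manifold).** *There is an embedding with $T_\epsilon(l)=|l|^{\beta+o(1)}$ if and only if $\beta\ge m(d+1)/d$.*

*Proof.* Use Lemma 2, and Theorem 1 with $\tau(l)=|l|^\beta$. ∎

**Corollary 2 (sparse frequencies can jump the queue).** *For any integers $1=q_0<q_1<q_2<\cdots$, there is a plane curve with $T_\epsilon(q_i)\preceq q_{i-1}^3$.*

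*Proof.* Let $\rho(l)$ be the minimum of $|a_0|+\sum_{i\ge1}|a_i|q_{i-1}$ over integer representations $l=\sum_i a_iq_i$. It is even and subadditive, and $\rho(q_i)\le q_{i-1}$. Suppose $\rho(l)\le R$ with $q_{i-1}\le R<q_i$. Then $l=a_iq_i+r$ with $|a_i|\le R/q_{i-1}$ and $|r|\le Rq_{i-1}$, which leaves at most $9R^2$ values of $l$. So $\rho^3$ is $\frac23$-admissible. ∎

**Discussion.** A fixed smooth embedding has $\beta=m+1$, by Lemma 1 and the trace theorem. Geometry can therefore lower the exponent by exactly $1-m/d$. For plane curves, this takes it from $2$ to $3/2$. Individual frequencies can gain far more, since $q_i$ may be arbitrarily large compared with $q_{i-1}$.

## 4 More Petals Do Not Always Help

We now return to the curves of Rahaman et al.,
$$\gamma_L(z)=\big(1+\tfrac12\sin2\pi Lz\big)(\cos2\pi z,\sin2\pi z).$$

**Theorem 2.** *Fix $\epsilon\le1/10$. On $\gamma_L$, uniformly over integers $l,L\ge1$,*
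$$T_\epsilon(l)\asymp \frac{l^2}{L}+\min(l,L)^3 .$$

The proof is in Appendix C.

**Discussion.** The first term is the benefit of stretching the signal over a curve of length about $L$. The second is the price of crowding, since neighbouring strands carry conflicting values.

Consider the time needed to learn every frequency up to a large $K$.

- For $L\le\sqrt K$ it has order $K^2/L$. By Lemma 2, no curve of comparable length does better.
- For $L\asymp\sqrt K$ it has order $K^{3/2}$, which is optimal among all plane curves up to a constant.
- For larger $L$ it rises again. It passes the circle's $K^2$ at $L\asymp K^{2/3}$ and saturates at $K^3$.

The original experiments use $(K,L)$ up to $(200,16)$ and $(400,20)$. They were run with Adam at finite width, so the theorem does not apply to them literally. They do, however, stop at the scale $L\asymp\sqrt K$ where it predicts that the trend turns.

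## 5 Related Work

Basri et al. (2019) obtained the time $l^2$ on the circle. Basri et al. (2020) and Yu et al. (2023) treated nonuniform densities. Bietti and Bach (2021) found the eigenvalue decay at every depth, and Li et al. (2024) extended it to general domains with a density. Wang et al. (2021) analysed classification on smooth curves. Tancik et al. (2020) tuned the bias with sinusoidal encodings, a line continued by Molina and Sahli Costabal (2026). These works start from a given geometry or family of encodings. We know of no earlier description of the biases that can occur in a fixed dimension.

Yüce et al. (2022) showed that networks on sinusoidal encodings express integer combinations of the input frequencies. This is the closest precursor of the triangle law. The eigenvalue bound behind the counting law is classical (Birman and Solomyak, 1967). Eigenvalues limit how many functions are learned, while Theorem 1 concerns which ones. Improving Fourier behaviour by a change of variable goes back to the Bohr–Pál theorem; see Olevskii (1985).

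Several tools are borrowed. Lemma 3 adapts arguments on truncation in Besov spaces (Savaré, 1996; Bourdaud et al., 2006). Passing from slowly growing sumsets to Bohr sets is a method of additive combinatorics (Green and Ruzsa, 2007; Sanders, 2009). We also use region growing (Garg et al., 1996), concentration for random permutations (Maurey, 1979), and the classical equivalence of tame Cantor sets (see Moise, 1977, for the plane).

## 6 Conclusion

A data manifold can rearrange the spectral bias in any way that respects counting and addition. For training times in the plane, and for Lipschitz costs in every dimension, no other profile is possible.

The results have limits. Training times refer to the kernel regime, and the embeddings of Theorem 1 are only continuous. The classification concerns embeddings that have a profile, although the two laws apply without that assumption. For $d\ge3$ we have not classified all time profiles, and Proposition 1 shows that the planar argument cannot do so.

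## References

- Arora, Basu, Mianjy, Mukherjee (2018). Understanding deep neural networks with rectified linear units. *ICLR*.
- Basri, Jacobs, Kasten, Kritchman (2019). The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*.
- Basri et al. (2020). Frequency bias in neural networks for input of non-uniform density. *ICML*.
- Bietti, Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Birman, Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*
- Bourdaud, Lanza de Cristoforis, Sickel (2006). Superposition operators and functions of bounded $p$-variation. *Rev. Mat. Iberoam.*
- Chen, Xu (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.
- Garg, Vazirani, Yannakakis (1996). Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*
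- Green, Ruzsa (2007). Freiman's theorem in an arbitrary abelian group. *J. London Math. Soc.*
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. *NeurIPS*.
- Li, Yu, Chen, Lin (2024). On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR*.
- Maurey (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris*.
- Moise (1977). *Geometric Topology in Dimensions 2 and 3*. Springer.
- Molina, Sahli Costabal (2026). Infinite Fourier features. arXiv:2612.04189.
- Olevskii (1985). Modifications of functions and Fourier series. *Russian Math. Surveys*.
- Rahaman et al. (2019). On the spectral bias of neural networks. *ICML*.
- Sanders (2009). A Freiman-type theorem for locally compact abelian groups. *Ann. Inst. Fourier*.
- Savaré (1996). On the regularity of the positive part of functions. *Nonlinear Anal.*
- Tancik et al. (2020). Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*.
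- Wang, Buchanan, Gilboa, Wright (2021). Deep networks provably classify data on curves. *NeurIPS*.
- Yu, Yang, Townsend (2023). Tuning frequency bias in neural network training with nonuniform data. *ICLR*.
- Yüce, Ortiz-Jiménez, Besbinar, Frossard (2022). A structured dictionary perspective on implicit neural representations. *CVPR*.

## A Proofs of the Two Laws

### A.1 Proof of Lemma 1

Define $J:\mathcal H\to L^2$ by $Jf=f\circ\gamma$. Then $A=JJ^*$ and $f_t=\int_0^tJ^*e^{-sA}e_l\,ds$. The first claim follows from $(1-e^{-t\lambda})^2/\lambda\le t$. For the second, $\lambda e^{-2t\lambda}\le1/(4t)$ gives
$$\|e^{-tA}e_l\|\le\|e_l-Jf\|+\|f\|_{\mathcal H}/(2\sqrt t).\qquad∎$$

### A.2 Proof of Lemma 2

Let $x_1,\dots,x_N$ be an $r$-net of the image of $\gamma$, and let $\Pi$ project $\mathcal H$ onto the span of the functions $\Theta(x_i,\cdot)$. Since $\mathcal H$ embeds in $C^{1/2}$, we have $\|\Theta(x,\cdot)-\Theta(y,\cdot)\|^2_{\mathcal H}\le C|x-y|$. The decreasing eigenvalues of $A$ therefore satisfy
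$$\sum_{i>N}\lambda_i\le\|J(1-\Pi)\|_{\rm HS}^2=\int\|(1-\Pi)\Theta(\gamma(z),\cdot)\|_{\mathcal H}^2\,dz\le Cr .$$
Each $l$ with $T_\epsilon(l)\le t$ contributes at least $1-\epsilon$ to $\operatorname{tr}(1-e^{-tA})\le N+Ctr$. Take $N=O(r^{-d})$ in general, or $N=O(1+L/r)$ for a curve of length at most $L$, and optimize $r$.

If $\Lambda_\epsilon(l)\le t$, then $e_l$ is within $(1+\epsilon)/2$ of $g\circ\gamma$, where $g$ is constant on the cells of a fixed grid with $C_\epsilon t^d$ cells. The projection of $e_l$ onto this space thus has norm bounded below. The squared norms of these projections sum to at most the dimension. ∎

### A.3 Proof of Lemma 3

Fix a network $\Psi$ on $\mathbb C^2$ with one hidden layer such that $|\Psi(u,v)-uv|\le\epsilon/8$ for $|u|=|v|=1$. Choose $\delta$ with $4\delta\operatorname{Lip}\Psi\le\epsilon/8$. If $f,g$ have errors at most $2\delta$ on $l,l'$, then $\Psi(f,g)$ has error at most $\epsilon/4$ on $l+l'$. This proves the first claim.

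Now let $d=2$. Take $f,g$ with errors at most $\delta$ from Lemma 1, and extend them to periodic functions with squared $H^{3/2}$ norms $O(t)$. Truncate their Fourier series at $R=C't^2$. This changes them uniformly by $O(\sqrt{t/R})\le\delta$. Each preactivation $h$ of $\Psi(f,g)$ is now a real trigonometric polynomial with frequencies at most $R$ and $\|h\|^2_{H^{3/2}}=O(t)$. We claim that $h_+=\max(h,0)$ satisfies
$$\sum_{|\xi|\le\rho}|\xi|^4|\widehat{h_+}(\xi)|^2\le C\rho\,t\log R\qquad(\rho\ge1).\tag{1}$$
Given (1), summing over dyadic shells shows that the truncation of $h_+$ at $R$ has squared $H^{3/2}$ norm $O(t\log^2R)$. By Cauchy–Schwarz on each shell, it is uniformly within $O(\sqrt{t\log R/R})$ of $h_+$. For large $C'$, the truncation of $\Psi(f,g)$ thus has error at most $\epsilon/2$, and Lemma 1 applies.

To prove (1), let $V(\phi)^2$ be the supremum of $\sum_i|\phi(b_i)-\phi(a_i)|^2$ over nonoverlapping arcs $[a_i,b_i]$ of the circle. The seminorm $V$ has three properties, of which the first two concern smooth real $\phi$.

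(a) $V(\phi)^2\le8\|\phi\|_2\|\phi'\|_2$. On an arc $I$, the function $\phi$ minus its mean has a zero, so its square is at most $2\|\phi\|_{L^2(I)}\|\phi'\|_{L^2(I)}$. Now sum over the arcs.

(b) $V(\phi'1_{\phi>0})^2\le5V(\phi')^2$. Arcs inside one component of $\{\phi>0\}$ contribute at most $V(\phi')^2$. Each component $I$ contains at most two endpoints of the remaining arcs, so those arcs contribute at most $4\sum_I\sup_I|\phi'|^2$. By Rolle's theorem $\phi'$ vanishes somewhere in each $I$, so this is at most $4V(\phi')^2$.

(c) $\int|\phi(x+y)-\phi(x)|^2dx\le CyV(\phi)^2$ for $0<y\le1$. This follows by summing along progressions of step $y$.

Split $h$ into $O(\log R)$ dyadic frequency blocks $h_k$. Applying (b) and then (a) on horizontal circles gives
$$\int V(\partial_1h_+)^2dx_2\le C\log R\sum_k\|\partial_1h_k\|_2\|\partial_1^2h_k\|_2\le Ct\log R .$$
Property (c) with $y=1/\rho$ and Parseval's identity yield (1) with $\xi_1^4$ in place of $|\xi|^4$. The same holds for $\xi_2^4$. ∎

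### A.4 Proof of Proposition 1

The trace of $\mathcal H$ on a three-dimensional coordinate subspace is $H^2$, so we may take $d=3$. Put $\eta=k^{-3/2}$ and
$$\gamma(z)=(\cos2\pi z,\ \eta\sin2\pi z,\ y_N(z)).$$
Here $y_N$ is smooth and periodic, takes values in $[0,1]$, and equals $Nz\bmod1$ outside a set of measure $1/N$. Take $l=1$ and $l'=kN$.

The function $x_1+ix_2/\eta$ fits $e_l$ exactly. Let $\beta$ be a smooth bump equal to $1$ on $[-1,1]$. Then $\beta(kx_2)e(kx_3)$ fits $e_{l'}$ with error $o(1)$ as $N\to\infty$. Both have squared $H^2$ norm $O(k^3)$, which gives the upper bounds.

Suppose that $T_{1/10}(l+l')\le t$ for infinitely many $N$. Lemma 1, compactness and equidistribution give $f$ with $\|f\|_{H^2}^2\le Ct$ and
$$\int_0^1\!\!\int_0^1|f(\cos2\pi z,\eta\sin2\pi z,y)-e(z+ky)|^2\,dy\,dz\le1/100 .$$
Set $g(x_1,x_2)=\int_0^1f(x_1,x_2,y)e(-ky)\,dy$. Along the ellipse, $g$ is within $1/10$ of $e(z)$ in $L^2(dz)$. Comparing $z$ with $-z$ for $z\in[1/8,3/8]$ gives
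$$\eta^2\int\sup_{x_2}|\partial_2g|^2dx_1\ge c.$$
Integration by parts in $y$, with the antiderivative of $e(-ky)$ that vanishes at $0$ and $1$, gives $\|\partial_2g\|_2\le C\sqrt t/k$. Also $\|\partial_2^2g\|_2\le C\sqrt t$. The last integral is therefore at most $C\|\partial_2g\|_2(\|\partial_2g\|_2+\|\partial_2^2g\|_2)\le Ct/k$. Hence $t\ge ck/\eta^2=ck^4$. ∎

## B Construction of the Manifold

Let $p=d+1$ for training times and $p=1$ for Lipschitz costs. Fix a $(d/p)$-admissible $\tau$, with a constant $a\ge1$ valid in both conditions. In B.1–B.4 we identify the latent cube with the torus and ignore null sets. We write $\mathcal P(z)$ for the cell of a partition $\mathcal P$ containing $z$, and $E_{\mathcal P}$ for conditional expectation.

### B.1 Scales

Take $s_1$ sufficiently large and set
$$s_{j+1}=s_j\exp\big((\log\log s_j)^{a+2}\big),\qquad b_j=\lceil\log s_j\rceil\ge j,\qquad S_j=\{l:\tau(l)\le s_j\}.$$
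Each $S_j$ is finite and symmetric, and contains $0$ and the unit vectors. Writing $kS$ for the $k$-fold sumset, we have
$$b_j^{10}S_j\subset S_{j+1},\qquad 1\ge |S_j|\,s_{j+1}^{-d/p}\to0,\qquad |S_{j+1}|\ge b_j^{10}(|S_j|-1).\tag{2}$$
The inclusion takes $O(\log\log s_j)$ doublings, each of which costs a factor $\exp(O((\log\log s_j)^a))$. The second statement follows from the counting condition. The third uses $|X+Y|\ge|X|+|Y|-1$ in $\mathbb Z^m$. In particular $\log|S_{j+1}|=O(b_j)$.

If admissibility holds with constant factors, take instead $s_{j+1}=s_j(\log s_j)^c$ with $c$ large. Nothing else changes, and this gives the last sentence of Theorem 1.

Say that a sequence of partitions $\mathcal Q_j$ has *lag* $c$ if
$$\sup_{l\in S_{j-c}}\|e_l-E_{\mathcal Q_j}e_l\|\to0\qquad\text{and}\qquad\sup_{l\notin S_{j+c}}\|E_{\mathcal Q_j}e_l\|\to0 .$$

### B.2 Partitions That Resolve the Right Frequencies

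Consider the translation-invariant metric given by $\rho_j(z)=\max_{l\in S_j}\operatorname{dist}(l\cdot z,\mathbb Z)$, and the Bohr set $U_j=\{\rho_j\le b_j^{-4}\}$.

**Lemma 4.** *There is a probability density $\nu_j\le|S_{j+1}|$ with spectrum in $S_{j+1}$ and mass at most $1/b_j$ outside $U_j$. Hence $|U_j|\ge1/(2|S_{j+1}|)$.*

*Proof.* Write $b=b_j$ and $S=S_j$. Since $(1+b^{-5})^{b^7}>|S_{j+1}|$, some $X=iS$ with $1\le i\le b^7$ satisfies $|X+S|\le(1+b^{-5})|X|$. Thus $|X\triangle(X+l)|\le2b^{-5}|X|$ for $l\in S$.

The real function $\phi=|X|^{-1}\sum_{k\in X}e_k$ consequently obeys $|\phi|\,|1-e_l|\le2b^{-5}$ for all $l\in S$. Outside $U_j$, some $l\in S$ has $|1-e_l|\ge4b^{-4}$, so $|\phi|\le1/2$ there.

The function $\psi=\phi^{2b^2}$ takes values in $[0,1]$ and has spectrum in $2b^9S\subset S_{j+1}$. Its Fourier coefficients are bounded by $\int\psi$, so $1=\psi(0)\le|S_{j+1}|\int\psi$. Take $\nu_j=\psi/\int\psi$. Outside $U_j$ it is at most $4^{-b^2}|S_{j+1}|\le1/b$. ∎

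**Lemma 5.** *There is a partition $\mathcal P_j$ into at most $2|S_{j+1}|$ cells, each of $\rho_j$-diameter at most $1/8$ and measure at most $2/|S_j|$, such that*
$$G_j=\{z:z+U_j\subset\mathcal P_j(z)\}$$
*has measure at least $1-2b_j^{-2}$.*

*Proof.* Write $b=b_j$. Choose a maximal $1/32$-separated set $y_1,\dots,y_N$. The sets $y_i+U_j$ are disjoint, so $N\le2|S_{j+1}|$.

Process the centres in turn. At $y_i$, let $v(r)$ be the measure of the unassigned points within distance $r$. There is $r\in[1/32,1/16]$ with
$$v(r+b^{-4})-v(r-b^{-4})\le b^{-2}\big(v(r-b^{-4})+1/N\big).$$
Otherwise $v+1/N$ would grow by a factor $(1+b^{-2})^{b^4/100}>N+1$, which is impossible. Let the unassigned points within distance $r$ form the next cell.

The shells measured on the left have total measure at most $2b^{-2}$. If $z$ lies in none of them, then $z+U_j$ misses all earlier balls and lies in the ball that captured $z$. So $z\in G_j$.

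Finally, the diameter bound gives $|\widehat{1_P}(l)|\ge|P|/\sqrt2$ for every cell $P$ and $l\in S_j$. Parseval's identity then gives $|P|\le2/|S_j|$. ∎

Let $\mathcal R_j$ be the common refinement of $\mathcal P_1,\dots,\mathcal P_j$, and let $G^J=\bigcap_{j\ge J}G_j$. Since $b_j\ge j$, we have $|G^J|\to1$.

**Lemma 6.** *The sequence $\mathcal R_j$ has lag $1$, and the diameters of its cells tend to zero. For $j\ge J$, the set $G^J$ meets at most $2|\mathcal R_J||S_{j+1}|$ cells of $\mathcal R_j$.*

*Proof.* If $x,2x,\dots,Mx$ are all within $1/8$ of $\mathbb Z$, then $x$ is within $1/(8M)$ of $\mathbb Z$. By (2), the cells of $\mathcal P_{j+1}$ therefore have $\rho_j$-diameter at most $b_j^{-10}$. This proves the first lag condition and the claim on diameters.

It also gives $\mathcal P_{j+1}(z)\subset\mathcal P_j(z)$ for $z\in G_j$. Hence
$$\mathcal R_j(z)=\mathcal R_J(z)\cap\mathcal P_j(z)\qquad(z\in G^J,\ j\ge J),\tag{3}$$
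which proves the count.

Let $z$ be uniform and let $w$ be independent with density $\nu_j$. By (3), the probability $\kappa_j$ that $z+w\notin\mathcal R_j(z)$ is at most
$$1-|G^J|+1/b_j+\Pr[z+w\notin\mathcal R_J(z)].$$
For fixed $J$ the last term tends to zero, because $w\to0$ in probability and translation is continuous in $L^1$. So $\kappa_j\to0$.

For $l\notin S_{j+1}$ put $g=E_{\mathcal R_j}e_l$. Then $|g|\le1$ and $\mathbb E\,e_l(w)=0$, so
$$\|g\|^2=\mathbb E\big[e_l(z+w)\,\overline{(g(z+w)-g(z))}\big]\le2\kappa_j.\qquad∎$$

### B.3 Equal Cells and Random Mixing

Assign to the cells of the $\mathcal R_j$ nested subintervals of $[0,1]$, with lengths equal to their measures. Measures and diameters tend to zero, so this defines a measure isomorphism from the torus to $[0,1]$. Put $u_j=\lfloor d^{-1}\log_2|S_j|\rfloor$. Let $\mathcal D_j$ be the pullback of the partition into $2^{du_j}$ equal intervals.

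**Lemma 7.** *The sequence $\mathcal D_j$ has lag $3$.*

*Proof.* For $l\in S_{j-3}$, the function $e_l$ is within $o(1)$ of $E_{\mathcal R_{j-2}}e_l$. Fix $J$. By Lemma 6, all of $G^J$ except measure $O_J(|S_{j-1}|/|S_j|)=o(1)$ is covered by cells of $\mathcal D_j$ that lie inside a cell of $\mathcal R_{j-2}$. Letting $J\to\infty$ gives the first condition.

For $l\notin S_{j+2}$ put $g=E_{\mathcal D_j}e_l$. On $[0,1]$ it has at most $|S_j|$ jumps, while the intervals of $\mathcal R_{j+1}$ have length at most $2/|S_{j+1}|$. Hence
$$\|g\|^2=\langle e_l,g\rangle\le\|E_{\mathcal R_{j+1}}e_l\|+\|g-E_{\mathcal R_{j+1}}g\|=o(1).\qquad∎$$

At some scales $\mathcal D_j$ may refine too quickly to be placed in cubes of the required size. To correct this, define
$$w_j=\lfloor p^{-1}\log_2s_{j+1}\rfloor,\quad\Delta_j=\min_{k\ge j}(w_k-u_k),\quad n_j=w_j-\Delta_j,\quad N_j=2^{dn_j}.$$
By (2), $0\le w_k-u_k\to\infty$. So $\Delta_j$ is nonnegative and nondecreasing, and $n_j\ge u_j$, with equality for infinitely many $j$. Call these indices *tight*.

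If $j$ is tight, then $n_{j+1}-n_j\ge u_{j+1}-u_j$. Otherwise $\Delta_j=\Delta_{j+1}$ and $n_{j+1}-n_j=w_{j+1}-w_j$. In either case $1\le n_{j+1}-n_j\to\infty$.

**Lemma 8.** *There are nested partitions $\mathcal F_j$ with lag $3$ such that $\mathcal F_j$ refines $\mathcal D_j$ and has $N_j$ cells of equal measure.*

*Proof.* For tight $j$ take $\mathcal F_j=\mathcal D_j$. Define the others by descending from the next tight index. Given $\mathcal F_{j+1}$, put $N=N_{j+1}$ and $q=N_{j+1}/N_j$. Within each cell of $\mathcal D_j$, permute the cells of $\mathcal F_{j+1}$ uniformly at random and merge them in consecutive groups of $q$. Call the result $\mathcal F_j$.

Fix $l$ and put $v=(E_{\mathcal F_{j+1}}-E_{\mathcal D_j})e_l$. Then
$$\|E_{\mathcal F_j}e_l\|^2=\|E_{\mathcal D_j}e_l\|^2+\|E_{\mathcal F_j}v\|^2 .$$
The last term has mean at most $1/q$, by the variance formula for sampling without replacement. As $|v|\le2$, a transposition changes it by at most $32/N$. Expose the permutations one entry at a time. By Azuma's inequality, the term exceeds $1/q+N^{-1/3}$ with probability at most $e^{-cN^{1/3}}$.

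Since $\sum_l\|E_{\mathcal F_{j+1}}e_l\|^2=N$, at most $N^{4/3}$ frequencies have $\|E_{\mathcal F_{j+1}}e_l\|^2>N^{-1/3}$. The others satisfy $\|E_{\mathcal F_j}e_l\|^2\le N^{-1/3}$ automatically. A union bound gives a choice of $\mathcal F_j$ with
$$\|E_{\mathcal F_j}e_l\|^2\le\|E_{\mathcal D_j}e_l\|^2+1/q+N^{-1/3}\qquad\text{for all }l .$$
This preserves the second lag condition, and refinement preserves the first. Nesting also holds at a tight $j$, because $\mathcal F_{j+1}$ refines $\mathcal D_{j+1}$. ∎

### B.4 Placing the Cells

Let $r_j=\frac14(1+1/j)\,2^{-n_j-p\Delta_j}$. Start at level $0$ from $[0,1]^d$, with $n_0=0$. Divide each cube of level $j-1$ into a grid with $2^{n_j-n_{j-1}}$ cells per side. In each grid cell keep the concentric cube of side $r_j$. Level $j$ then consists of $N_j$ cubes at mutual distance at least $r_j/j^2$, and
$$N_j/r_j\asymp s_{j+1}\quad(p=d+1),\qquad 1/r_j\asymp s_{j+1}\quad(p=1).\tag{4}$$
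Match the tree of cubes with the tree of cells of the $\mathcal F_j$. Let $\Gamma(z)$ be the common point of the cubes matched to the cells $\mathcal F_j(z)$. The map $\Gamma$ is measurable, and injective outside a null set.

### B.5 Making the Map Continuous

**Lemma 9.** *There are an embedding $\gamma$, disjoint compact sets $K_1,K_2,\dots$ of total measure $1$, and similarities $H_i:[0,1]^d\to\Omega$ such that $\gamma=H_i\circ\Gamma$ on $K_i$.*

*Proof.* By a *ball* we mean the image of a closed cube under a homeomorphism of $\mathbb R^d$. Call a compact set *tame* if it can be covered by the interiors of finitely many disjoint balls of arbitrarily small diameter. We recall the proof of a classical fact:

> A homeomorphism $\psi:X\to Y$ between tame subsets of a bounded connected open set $V$ extends to a homeomorphism of $\mathbb R^d$ that is the identity outside $V$.

Since $d\ge2$, finitely many disjoint balls in a connected open set can be moved into prescribed nonempty open subsets of it by a homeomorphism supported there. To do so, shrink the balls and then move their centres.

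Suppose that $h$ is a homeomorphism and that disjoint connected open sets $O$ cover $X$, with $\psi(X\cap O)\subset h(O)$. We start from the identity and $O=V$. Cover $Y$ by the interiors $O'$ of small disjoint balls, each lying in some $h(O)$. Cover $X$ by disjoint balls $B$, each inside some $O$, so small that $\psi(X\cap B)$ lies in a single $O'$. Moves inside the sets $h(O)$ turn $h$ into $h'$ with $h'(B)\subset O'$. Now $h'^{-1}$ and the sets $O'$ satisfy the same hypothesis for $\psi^{-1}$.

Continue alternately, with diameters tending to zero. All later maps differ from $h'$ by at most the largest diameter of an $O'$, and the next step gives the same control of the inverses. The maps and their inverses thus converge uniformly, and the limit extends $\psi$.

Now regard $[0,1]^m$ as a subset of $\mathbb R^d$, and let $h_0$ be the identity. Suppose that $h_k$ and finitely many $K_i$ have been chosen. By Lusin's theorem, the rest of $[0,1]^m$ contains a compact set $X$, carrying at least half of the remaining measure, on which $\Gamma$ is continuous and injective. We may assume that no point of $X$ has a rational latent coordinate. Then $X$ is covered by the interiors of arbitrarily small disjoint boxes $B$ that miss the earlier $K_i$.

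Add the sets $X\cap B$ to the list. For each new $K_i=X\cap B$, choose $H_i$ with image in $V=h_k(\operatorname{int}B)$. Both $h_k(K_i)$ and $H_i\Gamma(K_i)$ are tame. Extend $H_i\Gamma h_k^{-1}$ by the fact above, and compose these extensions with $h_k$ to obtain $h_{k+1}$.

Small boxes make $\sup|h_{k+1}-h_k|$ as small as we wish. Arrange that these displacements sum to less than $1/2$. Arrange also that, for each $k\ge1$, those after $h_k$ sum to less than a third of
$$\min\{|h_k(z)-h_k(z')|:z,z'\in[0,1]^m,\ |z-z'|\ge1/k\}.$$
The limit $\gamma$ on $[0,1]^m$ is then continuous and injective, with values in $\Omega$. ∎

### B.6 Proof of Theorem 1

Fix $\epsilon$. Choose $I$ so that $K_1\cup\dots\cup K_I$ has measure at least $1-\delta^2$, where $\delta=\min(\epsilon,1-\epsilon)/8$. Constants below may depend on $\epsilon$, and limits as $j\to\infty$ are uniform in $l$. The *cost* of $l$ means $T_\epsilon(l)$ if $p=d+1$ and $\Lambda_\epsilon(l)$ if $p=1$.

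**Upper bound.** Let $l\in S_{j-3}$. Using disjoint bumps around the level-$j$ cubes, build a smooth $g$ with $|g|\le1$ and $g\circ\Gamma=E_{\mathcal F_j}e_l$. Its derivatives of order $k$ are $O((j^2/r_j)^k)$, and its support has volume $O(N_jr_j^d)$. Thus $\operatorname{Lip}g\le Cj^2/r_j$ and, by interpolation,
$$\|g\|_{H^{(d+1)/2}}^2\le Cj^{2d+2}N_j/r_j.$$

Fix smooth cutoffs $0\le\chi_i\le1$ with disjoint supports and $\chi_i=1$ on $\gamma(K_i)$. The function $f=\sum_{i\le I}\chi_i\cdot(g\circ H_i^{-1})$ obeys the same bounds and has error at most $2\delta+o(1)$. For $p=1$, replace $f$ by its piecewise linear interpolant on a fine regular triangulation, which is a ReLU network (Arora et al., 2018, Theorem 2.1). By Lemma 1 and (4), the cost of $l$ is at most $Cj^{2d+2}s_{j+1}$ for large $j$.

**Lower bound.** Let $l\notin S_{j+4}$, and suppose that its cost is below $s_j$. Then some $f$ with error at most $\epsilon$ has $\|f\|_{\mathcal H}^2\le s_j$, respectively $\operatorname{Lip}f\le s_j$. It satisfies $\|f\circ\gamma\|\le2$ and $|\langle f\circ\gamma,e_l\rangle|\ge1-\epsilon$. We show that
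$$\langle f\circ\gamma,1_{K_i}e_l\rangle=o(1)\qquad(i\le I).\tag{5}$$
This gives $1-\epsilon\le2\delta+o(1)$, a contradiction for large $j$.

Put $g=f\circ H_i$ and $s=(d+1)/2$. If $p=d+1$, the Bramble–Hilbert lemma and Sobolev embedding give, on each level-$j$ cube $Q$, a polynomial $P_Q$ of degree less than $s$ with
$$\sup_Q|g-P_Q|^2\le Cr_j|g|^2_{H^s(Q)}.$$
The squared seminorms on the right sum to $O(s_j)$. If $p=1$, take $P_Q$ constant, with error $O(r_js_j)$. Let $P$ equal $P_Q\circ\Gamma$ on the cell matched to $Q$. In both cases (4) gives $\|g\circ\Gamma-P\|=o(1)$. In particular $\|P1_{K_i}\|=O(1)$.

Let $W$ be the union of the cells of $\mathcal F_j$ in which $K_i$ has density at least $1/2$. Martingale convergence gives $|W\triangle K_i|\to0$.

By compactness of the unit sphere of polynomials, there is $c>0$ such that, for nonzero $P_Q$, the set $\{|P_Q|\le2c\sup_Q|P_Q|\}$ occupies at most $1/8$ of $Q$. Since $n_{j+1}-n_j\to\infty$, the oscillation of $P_Q$ on each cell of the next grid is $o(1)\sup_Q|P_Q|$. So at most $1/8$ of those grid cells meet $\{|P_Q|\le c\sup_Q|P_Q|\}$. They all receive the same latent mass. Hence, for a cell $F\subset W$ matched to $Q$,
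$$|F|\sup_Q|P_Q|^2\le C\int_{F\cap K_i}|P|^2 .$$

Summing over $F$ shows that $\|P1_W\|=O(1)$, and that $P1_W$ is within $o(1)$ in $L^2$ of an $\mathcal F_{j+1}$-measurable function. Lemma 8 now gives $\langle P1_W,e_l\rangle=o(1)$. Finally,
$$|\langle P1_W-P1_{K_i},e_l\rangle|\le\big(\|P1_W\|+\|P1_{K_i}\|\big)\,|W\triangle K_i|^{1/2}=o(1),$$
which proves (5).

**Conclusion.** If $k$ is large and $s_k<\tau(l)\le s_{k+1}$, the cost of $l$ lies between $s_{k-4}$ and $Ck^{2d+2}s_{k+5}$. Since $k\le b_k$, both bounds are $\approx\tau(l)$. The finitely many remaining frequencies have finite cost by the upper bound. ∎

## C Training Times on the Flower

Parametrize the annulus $1/2<|x|<3/2$ by $(\theta,\phi)\mapsto(1+\frac12\sin2\pi\phi)\,e(\theta)$, with $|\phi|<1/4$. Apart from its turning points, the flower consists of $2L$ segments,
$$\theta=(j+\phi)/L\qquad\text{and}\qquad\theta=(j+\tfrac12-\phi)/L,\qquad 0\le j<L,$$
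on which the latent variable is $z=\theta$. Denote them by $\theta=\theta_i(\phi)$. On compact parts of the annulus, Sobolev norms in these coordinates are equivalent to the Euclidean ones.

**Upper bound.** Put $\eta=\epsilon^2/32$. Let $0\le\chi\le1$ be smooth, equal to $1$ for $|\phi|\le\frac14-2\eta$ and to $0$ for $|\phi|\ge\frac14-\eta$. Any function that equals $\chi e_l$ on the flower has error at most $\sqrt{8\eta}=\epsilon/2$.

For $l\le L$ take $\chi(\phi)e(l\theta)$, whose squared $H^{3/2}$ norm is $O(l^3)$.

For $l>L$ put $k=\max(L,l/L)$ and take
$$\chi(\phi)\sum_i\beta\big(k(\theta-\theta_i(\phi))\big)\,e(l\theta_i(\phi)),$$
where $\beta$ is a bump supported in $(-\eta,\eta)$ with $\beta(0)=1$. The summands have disjoint supports of total area $O(L/k)$, and their derivatives of order $n$ are $O(k^n)$. By interpolation between $H^1$ and $H^2$, the squared $H^{3/2}$ norm is $O(Lk^2)=O(L^3+l^2/L)$. In both cases Lemma 1 gives the bound.

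**Lower bound.** Let $t=T_\epsilon(l)$. Now take $\chi$ equal to $1$ for $|\phi|\le1/8$ and supported in $|\phi|<1/4$. Then $G=\chi f_t$ is a function of $(\theta,\phi)$ on the torus $\mathbb R^2/\mathbb Z^2$, with $\|G\|^2_{H^{3/2}}\le Ct$. We have
$$\Big|\sum_b\widehat G(l-bL,b)\Big|=\Big|\int_0^1G(z,Lz)e(-lz)\,dz\Big|\ge\frac14-\frac1{10}.$$
By Cauchy–Schwarz,
$$1/t\le C\sum_b(1+|b|+|l-bL|)^{-3}.$$
For $l\le L/2$ the sum is $O(l^{-3})$. For $l\ge L^2$, use $|b|+|l-bL|\ge l/L$ to bound each term by $C(l/L+|l-bL|)^{-3}$. The sum is then $O(L/l^2)$. This settles both ranges.

It remains to show that $t\ge cL^3$ when $L/2<l<L^2$. Write $l=q+nL$ with $|q|\le L/2$ and $n\ge1$. Let $G_k(\phi)$ denote the Fourier coefficients of $G$ in $\theta$. The average of $G(\theta,\phi)e(-l\theta)$ over the points $\theta=(j+y)/L$, $0\le j<L$, equals
$$\sum_bG_{l-bL}(\phi)\,e(-by).$$
For $b\ne n$ we have $|l-bL|\ge|b-n|L/2$. By Cauchy–Schwarz, the absolute values of these terms sum to a function of $L^2(d\phi)$ norm at most $C\sqrt{t/L^3}$.

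For $y=\phi$ and for $y=\frac12-\phi$, the points lie on the flower. The average is then within $\epsilon$ of $1$ in $L^2([-\frac18,\frac18])$. In that norm, $G_q$ is therefore within $\epsilon+C\sqrt{t/L^3}$ of both $e(n\phi)$ and $(-1)^ne(-n\phi)$. The squared distance between these two functions is
$$\frac12-(-1)^n\frac{\sin(\pi n/2)}{\pi n}\ge\frac12-\frac1\pi>0.4^2 .$$
Since $2\epsilon\le0.2$, it follows that $t\ge cL^3$. This proves Theorem 2. ∎
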